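# A Short Proof of the Approximation Guarantee for Age-of-Information in Multi-Path Network Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the periodic delivery of a data batch over multiple paths of a slotted network, with throughput between $R_l$ and $R_u$. Liu, Zeng and Chen proved that, on every feasible instance, one call to an $\alpha$-approximation algorithm for min-max-delay flow approximates the minimum Age-of-Information (AoI) within a factor of $\alpha+\mathsf c$. Here $\mathsf c=2R_u/R_l$ for peak AoI and $\mathsf c=3R_u/R_l$ for average AoI. We prove this theorem from the definitions, using one elementary lemma and one chain of inequalities that covers both objectives. The same lemma shortens the proof of their other theorem, that both problems are NP-hard only in the weak sense. Regrouping the inequality improves the ratio to $\mathsf c$ when $\alpha\le2$ (peak) or $\alpha\le3$ (average), and we show that this ratio is asymptotically tight for their framework.

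**Keywords:** Age-of-information, multi-path routing, flows over time

## 1 Introduction

Age-of-Information (AoI) measures how old the freshest update at a receiver is [4]. Liu, Zeng and Chen [7] study it for a sender that generates a batch of size $D$ once per period and may split it over several paths. A batch counts as an update only when all of it has arrived. The period and the routing are chosen together, to minimize either peak AoI (problem MPA) or average AoI (problem MAA). Their main theorem [7, Thm. 6.2] says that approximately solving one static flow problem, at the lowest permitted throughput $R_l$, approximates both objectives.

**Motivations.** The framework uses only the throughput $R_l$, but its proof in [7] takes a detour through the AoI-optimal throughput. It builds a second static instance there and takes an optimal solution of that instance. It then deletes flow to transfer both feasibility and a delay bound down to $R_l$. We avoid this detour by averaging an arbitrary feasible solution over the *longest permitted period*, instead of over its own period. Tab. 1 compares the two proofs.

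**Table 1: Compare our proof with the existing one.**

| Ingredient | [7] | This paper |
|---|---|---|
| Averaging and repeating a flow | ✓ | ✓ |
| Auxiliary static instance at the AoI-optimal throughput | ✓ | ✗ |
| Optimal solutions of static instances | ✓ | ✗ |
| Transfer of feasibility between static instances | ✓ | ✗ |
| Monotonicity of the static optimum in the throughput | ✓ | ✗ |
| Average AoI | left to a parallel argument | same inequality as peak AoI |

Our **contributions** are as follows.

▷ We give a short proof of the $(\alpha+\mathsf c)$ guarantee, with the hypotheses, output and constants of [7] (Thm. 3). The entire argument consists of formula (3), Lem. 1 and the chain (6).

▷ We reprove that MPA and MAA are NP-hard in the weak sense [7, Thm. 5.6] (Thm. 2). Lem. 1 supplies the time horizon, so the normal form for data-holding delays [7, Lem. 3.1] is no longer needed.

▷ We sharpen the ratio to $\mathsf c$ when $\alpha\le2$ for MPA and when $\alpha\le 3$ for MAA. We also give instances on which the ratio of the framework tends to $\mathsf c$ (Lem. 4).

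## 2 Related Work

*AoI in multi-path communication.* The model, the framework, formula (3) and the statements of Thms. 2 and 3 are due to Liu, Zeng and Chen [7]. Both constructions in our Lem. 1 appear in their Lem. 6.1, where the static flow and the periodic solution have equal throughput. Our proof is thus a shortening of theirs: what changes is the averaging period and the final estimate. The linear program in Appendix A.1 is also theirs. We know of no other proof of the approximation theorem. All comparisons and numbering refer to the conference version, as we have not consulted the later journal version.

*Flows over time.* Time-expanded networks and the repetition of a static flow over time go back to Ford and Fulkerson [2]. Fleischer and Skutella [1] approximate quickest flows by averaging a flow over time into a static flow on short paths, and then repeating such a flow. Lem. 1 is a periodic form of their idea.

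*Min-max-delay flow problem.* This is the special case in which the period is one slot. Misra, Xue and Yang [8] show that it is NP-hard and give a $(1+\epsilon)$-approximation algorithm; see also [6]. The reduction from Partition in Appendix A.1 is the standard one for this problem, and we include it for completeness.

## 3 System Model

### 3.1 Preliminary

The network is a directed graph $G=(V,E)$ with a sender $s$ and a receiver $r\ne s$. Link $e$ accepts at most $b_e\ge0$ data per slot and has a delay of $d_e\in\mathbb Z^+$ slots. Nodes may hold any amount of data. Let $P$ be the set of simple $s$–$r$ paths, and let $d(p)=\sum_{e\in p}d_e$.

A **timed path** $(p,\vec u)$ is a path $p=(e_1,\dots,e_k)\in P$ with integer offsets satisfying $u_{e_1}\ge0$ and $u_{e_{j+1}}\ge u_{e_j}+d_{e_j}$. Its data enter link $e$ exactly $u_e$ slots after they are generated. Its arrival offset is $u_{e_k}+d_{e_k}$, which is at least $d(p)\ge1$.

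A **periodic solution** $f$ has a period $T=\mathcal T(f)\in\mathbb Z^+$, and a batch of size $D>0$ is generated at every integer multiple of $T$. The solution assigns amounts $x^p(\vec u)\ge0$ of each batch to finitely many timed paths, subject to

$$\sum_{p,\vec u}x^p(\vec u)=D,\tag{1}$$

$$\sum_{\substack{(p,\vec u):\ e\in p,\\ u_e\equiv i \pmod T}}x^p(\vec u)\le b_e\qquad\forall e\in E,\ \forall i=0,\dots,T-1.\tag{2}$$

Its **maximum delay** $M=\mathcal M(f)\ge 1$ is the largest arrival offset of a timed path that carries data. Its **AoI** at time $t\in\mathbb Z$ is

$$t-\max\{kT:\ k\in\mathbb Z,\ kT+M\le t\}\;=\;M+\big((t-M)\bmod T\big).$$

The AoI therefore cycles through $M,M+1,\dots,M+T-1$. Its peak and its average are both given by

$$\Lambda(f)=M+\theta\,(T-1),\qquad \theta=\begin{cases}1&\text{for peak AoI},\\ 1/2&\text{for average AoI}.\end{cases}\tag{3}$$

### 3.2 Problem Definition

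We are given throughput requirements $0<R_l\le R_u$ with $D/R_l,\,D/R_u\in\mathbb Z^+$. A periodic solution is **feasible** if $R_l\le D/\mathcal T(f)\le R_u$, and an instance is feasible if it has such a solution. Problem **MPA** ($\theta=1$) and problem **MAA** ($\theta=1/2$) ask for a feasible solution that minimizes $\Lambda$. We write

$$N=D/R_l,\qquad \rho=R_u/R_l,\qquad \kappa=1+1/\theta,\qquad \mathsf c=\kappa\rho .$$

Thus $\kappa=2$ for MPA and $\kappa=3$ for MAA. In this notation the throughput requirements read

$$\mathcal T(f)\le N\le\rho\,\mathcal T(f).\tag{4}$$

A **static flow** of rate $R$ is a vector $y=(y_p)_{p\in P}\ge0$ with $\sum_p y_p=R$ and $\sum_{p\ni e}y_p\le b_e$ for every link $e$. Its delay is $\hat{\mathcal M}(y)=\max\{d(p):y_p>0\}$.

The min-max-delay flow problem **MMD1**$(R)$ minimizes this delay over static flows of rate $R$. Whenever such flows exist, an $\alpha$-approximation algorithm ($\alpha\ge1$) returns one whose delay is at most $\alpha$ times the delay of each of them.

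## 4 Compare Periodic Solutions with Static Flows

As in [7], a static flow $z$ of rate $R_l=D/N$ delivers batches by running in every slot. Formally, the **repetition** of $z$ has period $N$. At each offset $0,\dots,N-1$, it releases $z_p$ data onto every path $p$, and these data are not held again.

> **Lemma 1.**
> 1. For every feasible periodic solution $f$, there is a static flow $y$ of rate $R_l$ with $\hat{\mathcal M}(y)\le\mathcal M(f)$.
> 2. For every static flow $z$ of rate $R_l$, the repetition $g$ of $z$ is a feasible periodic solution, and
> $$\Lambda(g)=\hat{\mathcal M}(z)+\kappa\theta\,(N-1).\tag{5}$$

*Proof.* **First**, set $y_p=\frac1N\sum_{\vec u}x^p(\vec u)$. By (1), $y$ has rate $D/N=R_l$. Adding the $\mathcal T(f)$ constraints (2) of a link $e$ gives
$$\sum_{p\ni e}y_p\le \mathcal T(f)\,b_e/N\le b_e.$$
If $y_p>0$, then $f$ sends data along $p$, so $d(p)\le\mathcal M(f)$.

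**Second**, $g$ sends $NR_l=D$ data per period. The $N$ releases onto a path $p$ enter a link $e\in p$ at $N$ consecutive offsets, one in each residue class modulo $N$. So the left side of (2) equals $\sum_{p\ni e}z_p\le b_e$. The last arrival offset is $N-1+\hat{\mathcal M}(z)$. Now (3) and $1+\theta=\kappa\theta$ give (5). ∎

Part 1 produces a flow of rate exactly $R_l$, whatever the throughput of $f$ is. This is why a single static instance suffices.

## 5 Problem Structures of MPA and MAA

We first use Lem. 1 to recover the complexity of the two problems. Sec. 6 does not depend on this section.

> **Theorem 2** ([7, Thm. 5.6]). MPA and MAA are NP-hard in the weak sense. That is, they are NP-hard, and instances with rational data can be solved optimally in time polynomial in the input length, $d_{\max}=\max_e d_e$ and $N=D/R_l$.

*Proof.* See Appendix A.1. ∎

The algorithm needs a bound on the maximum delay of an optimal solution. In [7] this bound comes from rescheduling solutions so that no node holds data for a full period. Here it follows directly from (5).

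## 6 The Approximation Framework

We now prove the main theorem.

> **Theorem 3** ([7, Thm. 6.2]). Take any feasible instance of MPA or MAA with $D/R_l,\,D/R_u\in\mathbb Z^+$, and run any $\alpha$-approximation algorithm on MMD1$(R_l)$. It returns an $\alpha$-approximate static flow $z$. The repetition $g$ of $z$ is a feasible periodic solution with approximation ratio $\alpha+\mathsf c$, where $\mathsf c=2R_u/R_l$ for MPA and $\mathsf c=3R_u/R_l$ for MAA.

*Proof.* Let $f$ be any feasible solution, with period $T$ and maximum delay $M$. By part 1 of Lem. 1, MMD1$(R_l)$ has a solution of delay at most $M$. Hence the algorithm returns a flow $z$, and $\hat{\mathcal M}(z)\le\alpha M$. By part 2, $g$ is feasible.

Since $M\ge1\ge\theta$ and $T\ge1$, formula (3) shows that both $M$ and $\theta T$ are at most $\Lambda(f)$. Therefore

$$\Lambda(g)\ \overset{(5)}{\le}\ \alpha M+\kappa\theta N\ \overset{(4)}{\le}\ \alpha M+\kappa\rho\cdot\theta T\ \le\ (\alpha+\mathsf c)\,\Lambda(f).\tag{6}$$

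∎

The proof also explains the constants $2$ and $3$. Each extra slot of period adds $\theta$ to the AoI formula (3). For a repetition it adds $1+\theta$, because releasing the batch takes a whole period. The quotient of the two is $\kappa$.

The chain (6) charges $M$ and $\theta T$ to $\Lambda(f)$ separately. Charging them together gives a better ratio.

> **Lemma 4.** Under the hypotheses of Thm. 3, $g$ has approximation ratio $\mathsf c+\max\{\alpha-\kappa,\,0\}$. In particular, the ratio is $\mathsf c$ for MPA if $\alpha\le2$, and for MAA if $\alpha\le3$.
>
> Conversely, for every rational $\rho\ge1$ there is a sequence of instances with $R_u/R_l=\rho$ on which the ratio of $\Lambda(g)$ to the optimum tends to $\mathsf c$, even if MMD1$(R_l)$ is solved exactly.

*Proof.* See Appendix A.2. ∎

For example, running the algorithm of [8] with $\epsilon=1$ already gives the ratio $\mathsf c$ for both problems. A smaller $\epsilon$ cannot improve the worst-case ratio of the framework as a function of $R_u/R_l$.

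## 7 Conclusion

We have revisited AoI minimization for periodic batches under throughput requirements. Averaging any feasible solution over the longest permitted period gives a solution to the very static instance that the framework of Liu, Zeng and Chen solves. Their $(\alpha+\mathsf c)$ guarantee then follows from one chain of inequalities, for peak and average AoI at once. The same observation bounds the horizon of the exact algorithm, and a regrouping of the chain gives the tight ratio $\mathsf c$ when $\alpha\le\kappa$.

## References

[1] L. Fleischer and M. Skutella. Quickest flows over time. *SIAM Journal on Computing* 36(6), 2007.

[2] L. R. Ford and D. R. Fulkerson. Constructing maximal dynamic flows from static flows. *Operations Research* 6(3), 1958.

[3] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[4] S. Kaul, M. Gruteser, V. Rai and J. Kenney. Minimizing age of information in vehicular networks. *IEEE SECON*, 2011.

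[5] L. G. Khachiyan. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady* 20, 1979.

[6] Q. Liu, L. Deng, H. Zeng and M. Chen. On the min-max-delay problem: NP-completeness, algorithm, and integrality gap. *IEEE ITW*, 2017.

[7] Q. Liu, H. Zeng and M. Chen. Minimizing age-of-information with throughput requirements in multi-path network communication. *ACM MobiHoc*, 2019. arXiv:1811.12605.

[8] S. Misra, G. Xue and D. Yang. Polynomial time approximations for multi-path routing with bandwidth and delay constraints. *IEEE INFOCOM*, 2009.

## A Appendix

### A.1 Proof to Thm. 2

We use two classical facts.

- Partition is NP-complete [3]. Given positive integers $a_1,\dots,a_n$ with sum $2B$, it asks whether some subset has sum $B$.
- A rational system of linear inequalities can be solved, or shown to be infeasible, in polynomial time [5].

**First**, we prove NP-hardness. Given an instance of Partition, take nodes $s=v_0,v_1,\dots,v_n=r$. Join $v_{i-1}$ to $v_i$ by two branches of two links each: a fast branch of total delay $2$ and a slow branch of total delay $2+a_i$. Give every link bandwidth $1$, and set $D=R_l=R_u=2$. The period must be $1$, so $\Lambda=\mathcal M$ for both objectives.

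Suppose a subset has sum $B$. Send one unit along the path whose slow branches are indexed by this subset, and one unit along the complementary path, without holding. This solution is feasible and has maximum delay $2n+B$.

Conversely, suppose a feasible solution has maximum delay at most $2n+B$. Lem. 1 gives a static flow $y$ of rate $2$ on paths of delay at most $2n+B$. Every branch must carry exactly one unit, so
$$\sum_p y_p\,d(p)=\sum_{i=1}^n(4+a_i)=2(2n+B).$$
Hence every path used by $y$ has delay exactly $2n+B$. The slow branches of any such path give a subset of sum $B$.

**Second**, we reduce optimization to pseudo-polynomially many tests. Put $H=|V|\,d_{\max}+2N$. If the instance is feasible, the two parts of Lem. 1 give a feasible $g$ with $\Lambda(g)\le H$. Since $\mathcal M(f)\le\Lambda(f)$, we may discard all solutions with $\mathcal M(f)>H$.

For each pair of integers $T\in[D/R_u,N]$ and $M\in[1,H]$, we test whether a periodic solution with period $T$ and maximum delay at most $M$ exists, and we find one if so. By (3), a successful pair that minimizes $M+\theta(T-1)$ yields an optimal solution. If no pair succeeds, the instance is infeasible.

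**Third**, we carry out one test, using the expanded network of [7]. It has nodes $v^t$ for $v\in V$ and $0\le t\le M$. Whenever both endpoints exist, it has a holding arc $(v^t,v^{t+1})$, and a transit arc $e^t=(v^t,w^{t+d_e})$ for each link $e=(v,w)$. We look for a nonnegative flow $\xi$ of value $D$ from $s^0$ to $r^M$ such that

$$\sum_{t\equiv i\pmod T}\xi(e^t)\le b_e\qquad\forall e\in E,\ \forall i=0,\dots,T-1.\tag{7}$$

A timed path with arrival offset at most $M$, extended by holding at $r$, is an $s^0$–$r^M$ path. Under this correspondence (2) becomes (7). So every periodic solution of the required kind gives such a flow $\xi$.

Conversely, suppose $\xi$ is given. The network is acyclic, so repeatedly removing a flow-carrying $s^0$–$r^M$ path at its bottleneck value decomposes $\xi$ into at most as many paths as there are arcs. If one of these paths uses a transit arc between two copies of the same node, replace the whole segment between those copies by holding arcs. Each replacement removes transit arcs and adds none, so the process terminates and preserves (7). The resulting paths are timed paths with arrival offsets at most $M$, and their amounts satisfy (1) and (2).

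**Finally**, there are at most $NH$ tests. Each is a linear system with $O((|V|+|E|)H)$ variables and constraints. Its coefficients lie in $\{0,\pm1\}$, and its right-hand sides are among $0$, $\pm D$ and the $b_e$. The total time is therefore polynomial in the input length, $d_{\max}$ and $N$. ∎

### A.2 Proof to Lem. 4

**First**, let $f$, $T$ and $M$ be as in the proof of Thm. 3. By (4),
$$\theta(N-T)\le(\rho-1)\,\theta T\le(\rho-1)\,\Lambda(f).$$
Using (5) and then (3), we obtain

$$\begin{aligned}\Lambda(g)&\le\big[\alpha M+\kappa\theta(T-1)\big]+\kappa\theta(N-T)\\ &\le\max\{\alpha,\kappa\}\,\Lambda(f)+\kappa(\rho-1)\,\Lambda(f)\\ &=\big(\mathsf c+\max\{\alpha-\kappa,0\}\big)\,\Lambda(f).\end{aligned}$$

**Second**, take a single link $(s,r)$ with delay $1$ and bandwidth $1$. Set $D=1$, $R_u=1/m$ and $R_l=1/(\rho m)$, where $m$ and $\rho m$ are positive integers.

Sending the whole batch at offset $0$ with period $m$ is feasible. It minimizes both the period and the maximum delay, so the optimal AoI is $1+\theta(m-1)$. There is only one static flow of rate $R_l$, and by (5) its repetition has AoI $1+\kappa\theta(\rho m-1)$. As $m\to\infty$, the ratio of the latter to the former tends to $\kappa\rho=\mathsf c$. ∎
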